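# The Exact Stability–Plasticity Frontier of Gradient Projection in Federated Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Replay-free federated continual learning can protect old tasks by projecting local gradients onto a subspace. For this method, Cha, Chen and Vikalo proved that $E$ rounds per task give squared gradient norm $O(E^{-1/2})$ and forgetting $O(T\beta\sqrt E+T)$, where $T$ is the number of tasks and $\beta$ measures interference. For the same algorithm, step size and geometric assumptions, we reduce $\sqrt E$ to $E^{1/4}$. The new exponent is optimal, and so is the leading constant when gradients are noiseless. We then assume that the geometric conditions hold at every parameter value, and determine exactly the least worst-case forgetting of any deterministic learner that respects the projections. It grows like $\sqrt T$ if $\beta^2<\rho$ and like $T$ otherwise, where $\rho$ is the fraction of gradient energy that survives projection. In the first regime the standard projection rule is suboptimal by a factor of order $\sqrt T$, and changing its projector restores the optimal order.

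## 1 Introduction

In federated continual learning (FCL), clients train a shared model on a sequence of tasks and lose access to each task once it ends. Gradient projection limits forgetting without storing data: after every task some directions are protected, and later updates avoid them. The protection is only approximate, so progress on a new task can still raise the old losses.

Cha et al. (2026) quantify this trade-off for their method FedProTIP. Consider $L$-smooth losses with gradient bound $G$ and initial gap $\Delta$, trained for $E$ rounds of $S$ local steps of size $1/(LS\sqrt E)$. Their bounds on the average squared gradient norm and on the average forgetting are

$$
\frac{2L\Delta+G^2}{\rho\sqrt E}+\frac{G^2}{3\rho^2E}
\qquad\text{and}\qquad
\frac{TG^2\bar\beta}{2L}\sqrt E+\frac{TG^2}{4L}. \tag{1}
$$

The forgetting bound treats every step as having the largest possible length, and every task as pushing the model in the same direction. Neither has to happen. Long steps use up the loss of the current task, and the directions that a task uses most are protected as soon as it ends. We turn these two observations into matching upper and lower bounds.

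Our contributions are the following.

- **A sharp analysis of the existing algorithm.** With $K$ equally weighted clients and gradient variance $\sigma^2\le G^2$, we replace $\sqrt E$ in the forgetting bound by $E^{1/4}$. The constant term becomes $T\sigma^2/(2LKS)$. Both terms are necessary (Corollary 1 and Proposition 1).
- **The exact frontier.** When the geometric conditions hold everywhere, we give a closed formula for the minimax forgetting at gradient tolerance $\epsilon$. It is an equality for every number of tasks, and the lower bound holds even with full replay (Theorem 3).
- **A federated rule with $\sqrt T$ forgetting.** For $\beta^2<\rho$, we show that local SGD forgets $O(\sqrt T)$ when each task is confined to its own subspace. The standard rule forgets $\Theta(T)$ in the worst case (Theorem 4 and Proposition 2).

## 2 Related Work

### 2.1 Federated Continual Learning

The closest work is Cha et al. (2026), from which we take the training recursion, the coefficients $\rho$ and $\beta$, and the forgetting measure. FOT (Bakman et al., 2024) projects at the server instead of at the clients. Keshri et al. (2025) prove convergence for a replay-based method. Xu and Li (2026) bound the increase of old losses for another replay-based method, assuming that updates are positively aligned with the old gradient. We make no such assumption.

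Linear speedup for local SGD is well known (Stich, 2019; Yu et al., 2019), and Liu (2026) obtains it with shared projections. We use the usual drift estimate from this literature and do not claim the order of Theorem 1 as new. Our main results concern forgetting.

### 2.2 Gradient Projection in Continual Learning

OGD (Farajtabar et al., 2020) and GPM (Saha et al., 2021) are the standard projection methods. Bennani et al. (2020) and Doan et al. (2021) analyze projection in the neural tangent kernel regime. Sin et al. (2026) show that forgetting can persist along the directions left free by a projection. They also report an exact Pareto frontier for affine anchor sets, in a model with two tasks and a prescribed family of updates. Our frontier covers any number of tasks and optimizes over learners.

Training each task in a separate subspace is due to earlier work, including Chaudhry et al. (2020) and InfLoRA (Liang and Li, 2024). Tang et al. (2025) use the square-root growth of sums of orthogonal updates in model merging. That an $\epsilon$-stationary point lies within distance $\Delta/\epsilon$ is a form of the principle of Ekeland (1974). To our knowledge, the minimax value, its threshold at $\beta^2=\rho$, and the separation between projection rules are new.

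## 3 Background and Problem Setup

### 3.1 Problem Formulation

Task $t\in\{1,\dots,T\}$ has loss $F_t=\sum_{k=1}^Kp_k^{(t)}F_{t,k}$, where the client weights are nonnegative and sum to one. Its infimum $F_t^\star$ is finite. Let $\kappa=\max_t\sum_k(p_k^{(t)})^2$, which is $1/K$ for equal weights.

The model after task $t$ is $W^{(t)}$, and $\Delta_t$ is an upper bound on $\mathbb EF_t(W^{(t-1)})-F_t^\star$. Forgetting is measured by

$$
\mathrm{Fgt}_\tau=\mathbb E\big[F_\tau(W^{(T)})-F_\tau(W^{(\tau)})\big],
\qquad
\mathrm{FT}_{\rm loss}=\frac1{T-1}\sum_{\tau<T}\mathrm{Fgt}_\tau .
$$

### 3.2 Projected Local Training

Let $P_t$ be the orthogonal projector onto the directions still unprotected after task $t$. Thus $I=P_0\succeq P_1\succeq\dots\succeq P_T$.

Task $t$ starts from $W^{(t,0)}=W^{(t-1)}$ and uses a projector $\Pi_t$ known at that time. In round $e\in\{1,\dots,E_t\}$, client $k$ starts at $W_k^{(t,e,0)}=W^{(t,e-1)}$ and takes $S_t$ steps with stochastic gradients $g_k^{(t,e,s)}$. The server then averages:

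$$
W_k^{(t,e,s+1)}=W_k^{(t,e,s)}-\eta_t\Pi_tg_k^{(t,e,s)},
\qquad
W^{(t,e)}=\sum_kp_k^{(t)}W_k^{(t,e,S_t)}. \tag{2}
$$

The *standard rule*, used by FedProTIP, is $\Pi_t=P_{t-1}$. Unless stated otherwise, $W^{(t)}=W^{(t,E_t)}$. As in the analysis of Cha et al., the projectors are inputs, and the way they are extracted plays no role.

## 4 Methodology

### 4.1 Confining a Task to Its Own Subspace

The projector $Q_t=P_{t-1}-P_t$ selects the directions that become protected after task $t$. The *confined rule* is (2) with $\Pi_t=Q_t$. It makes the updates of different tasks mutually orthogonal. It requires the new basis before training starts, as is possible when bases are computed from inputs or frozen features.

### 4.2 Optimal Steps for a Known Number of Tasks

Confinement is slightly wasteful for the last few tasks. To describe the correction, fix $\rho,\beta\in(0,1]$ and put

$$
c=\min\{1,\beta/\sqrt\rho\},\qquad m=\min\{j\ge1:\ c^j+c^{j+1}\le1\},
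$$

with $m=\infty$ if $c=1$. Define $\Lambda_0=0$ and

$$
\Lambda_j=
\begin{cases}
(1+c+\dots+c^{j-1})/\sqrt\rho, & 1\le j\le m,\\[4pt]
\sqrt{\Lambda_m^2+(j-m)/(\rho-\beta^2)}, & j>m.
\end{cases} \tag{3}
$$

At task $t\ge2$ there are $j=T-t+1$ tasks left. Consider the symmetric convex set

$$
\mathcal B_t=\big\{d\in\operatorname{range}P_{t-1}:\ \|Q_td\|^2+(\|P_td\|+\Lambda_{j-1})^2\le\Lambda_j^2\big\}.
$$

The *frontier rule* with step $h>0$ repeats the following while $\|\nabla F_t(W)\|>\epsilon$. It chooses $d\in\mathcal B_t$ with $\langle\nabla F_t(W),d\rangle\ge\|\nabla F_t(W)\|$ and sets $W\leftarrow W-hd$. Lemma 3 gives $d$ in closed form. Except on the last $m$ tasks, it is a normalized confined gradient.

## 5 Theoretical Analysis

Appendix A states the assumptions formally, and Appendices B and C contain the proofs. Assumptions 1–3 give smoothness $L$, second moment $G^2$ and variance $\sigma^2$. Assumptions 4 and 5 are the geometric conditions of Cha et al.:

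$$
\|P_{t-1}\nabla F_t\|^2\ge\rho_t\|\nabla F_t\|^2,
\qquad
\|P_{t-1}\nabla F_\tau\|\le\beta_{\tau,t}\|\nabla F_\tau\|\quad(\tau<t). \tag{4}
$$

They are required only at the synchronization iterates of task $t$. Assumption 6 requires them everywhere, with common constants $\rho$ and $\beta$.

### 5.1 The Standard Rule

Suppose $LS_t\eta_t<1$. For larger steps, the convergence bound of Cha et al. exceeds the trivial bound $G^2$. Define

$$
H_t=E_tS_t\eta_t,\qquad B_t=\tfrac12L\eta_t(S_t-1)G,\qquad
\mu_t=\frac{\sqrt{\Delta_t/H_t+L\eta_t\kappa\sigma^2}+2B_t}{1-LS_t\eta_t}.
$$

We drop the subscript when these quantities are common to all tasks, and then write $\nu^2=\kappa\sigma^2/S$.

**Theorem 1 (Task-wise convergence).** *Under Assumptions 1–4, the standard rule satisfies*

$$
\frac1{E_t}\sum_{e=1}^{E_t}\mathbb E\|\nabla F_t(W^{(t,e-1)})\|^2\le\frac{\mu_t^2}{\rho_t}.
$$

**Theorem 2 (Cumulative forgetting).** *Under Assumptions 1–3 and 5, the standard rule satisfies*

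$$
\mathrm{Fgt}_\tau\le\sum_{t=\tau+1}^TH_t\Big(\beta_{\tau,t}G\mu_t+L\eta_t\big(S_t\mu_t^2+\kappa\sigma^2\big)\Big).
$$

**Corollary 1 (Stability–plasticity trade-off).** *Under Assumptions 1–5, let all tasks share $\Delta$, $S$, $E\ge2$ and $\eta=1/(LS\sqrt E)$. Let $\bar\beta$ be the average of $\beta_{\tau,t}$ over the pairs $\tau<t$. Then*

$$
\mu\le\frac{\sqrt{L\Delta+\nu^2}\,E^{-1/4}+GE^{-1/2}}{1-E^{-1/2}},
\qquad
\mathrm{FT}_{\rm loss}\le\frac T{2L}\big(\bar\beta G\sqrt E\,\mu+\mu^2+\nu^2\big).
$$

*As $E\to\infty$, the two bounds in (1) are therefore replaced by*

$$
(1+o(1))\frac{L\Delta+\nu^2}{\rho_t\sqrt E}
\qquad\text{and}\qquad
(1+o(1))\frac{TG\bar\beta\sqrt{L\Delta+\nu^2}}{2L}\,E^{1/4}+\frac{T(\nu^2+o(1))}{2L}. \tag{5}
$$

**Proposition 1 (Tightness).** *Use the step size of Corollary 1, and fix $L,G,\Delta>0$ and $K,S\ge1$.*

*(a) Fix $T\ge2$ and $\rho,\beta\in(0,1]$. For large $E$ there are instances satisfying Assumptions 1–5, with $\sigma=0$, $\rho_t=\rho$ and $\beta_{\tau,t}=\beta$, that attain both bounds in (5) up to a factor $1-o(1)$. The first bound is attained on every task $t\ge2$. The confined rule has the same trajectory on these instances.*

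*(b) For $T=2$, equal weights and $0<\sigma\le G$, there is an instance satisfying Assumptions 1–5 with $\beta_{1,2}=0$ and $\mathrm{FT}_{\rm loss}\ge\nu^2/(5L)$.*

### 5.2 The Exact Frontier

By Proposition 1(a), conditions imposed only along the trajectory cannot give either rule a bound sublinear in $T$. We now work under Assumption 6. The answer involves the one-sided Huber function

$$
\psi_{\ell,\lambda}(r)=\int_0^r\min\{\ell\max(s,0),\lambda\}\,ds,\qquad \psi=\psi_{L,G}.
$$

Thus $\psi(r)=Lr^2/2$ for $0\le r\le G/L$, and $\psi(r)=Gr-G^2/(2L)$ for larger $r$.

An *instance* consists of projectors and $L$-smooth losses satisfying Assumption 6, in any dimension, together with a minimizer $W^{(1)}$ of $F_1$. A *learner* is any deterministic rule that, at task $t\ge2$, sees $W^{(1)}$, all projectors and the entire functions $F_1,\dots,F_t$. It must return

$$
W^{(t)}\in W^{(t-1)}+\operatorname{range}P_{t-1}
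\qquad\text{with}\qquad \|\nabla F_t(W^{(t)})\|\le\epsilon .
$$

Its *worst-case forgetting* is the supremum of $\mathrm{Fgt}_1$ over the instances on which $F_t(W^{(t-1)})-F_t^\star\le\Delta$ for all $t\ge2$.

**Theorem 3 (Exact stability–plasticity frontier).** *Let $T\ge2$, $\rho,\beta\in(0,1]$ and $0<\epsilon<\min\{G,\sqrt{2L\Delta}\}$. The infimum of the worst-case forgetting over all learners equals*

$$
\psi\big(\beta R\,\Lambda_{T-1}\big),\qquad\text{where}\quad R=\frac\Delta\epsilon-\frac\epsilon{2L}.
$$

*The frontier rule, which uses no replay, approaches this value as $h\to0$.*

The next results return to stochastic gradients and local steps.

**Theorem 4 (Forgetting under uniform geometry).** *Suppose Assumptions 1–3 and 6 hold, with common parameters and $LS\eta<1$. Let $W^{(t)}$ be either the last iterate or an independent uniform choice among $W^{(t,0)},\dots,W^{(t,E-1)}$. Put $n=T-\tau$, $\delta=\mathbb EF_\tau(W^{(\tau)})-F_\tau^\star$ and $\omega=\sigma\sqrt{H\eta\kappa}$. Then*

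$$
\mathrm{Fgt}_\tau\le\min\big\{\beta G\mathcal D,\ \psi(\beta\mathcal D)+\beta\mathcal D\sqrt{2L\delta}\big\}, \tag{6}
$$

*where*

$$
\mathcal D=
\begin{cases}
\sqrt n\,(H\mu+\omega) & \text{for the confined rule},\\
\sqrt n\,(H\mu+\omega)+n\,(cH\mu+HB+\omega) & \text{for the standard rule}.
\end{cases}
$$

**Corollary 2 (Rounds needed).** *In Theorem 4, let $\beta^2<\rho$, $\epsilon^2\le2L\Delta$, $\bar\epsilon=\epsilon\sqrt{\rho-\beta^2}$ and $\theta\in(0,1]$. Run the confined rule with random output, $H=(1+\theta)\Delta/\bar\epsilon^2$, and*

$$
E\ge C_\theta\frac{L\Delta}{\bar\epsilon^2}\Big(1+\frac{\nu^2}{\bar\epsilon^2}+\frac{(S-1)G}{S\bar\epsilon}\Big),
$$

*where $C_\theta$ depends only on $\theta$. Then $\mathbb E\|\nabla F_t(W^{(t)})\|^2\le\epsilon^2$ for every $t$, and (6) holds with*

$$
\mathcal D=(1+2\theta)\frac\Delta\epsilon\sqrt{\frac n{\rho-\beta^2}}.
$$

**Proposition 2 (Two further lower bounds).** *In the setting of Theorem 3, let $n=T-1$.*

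*(a) If $\beta^2<\rho$, every learner given by the standard rule with exact gradients has worst-case forgetting at least $\psi(n\beta^2R/\rho)$, whatever its step sizes and stopping times.*

*(b) If $2\epsilon\le G$ and $8\epsilon^2\le L\Delta$, there is one fixed instance, with $0\le F_t\le\Delta$ for $t\ge2$, that has the following property. Every random sequence with $W^{(t)}-W^{(t-1)}\in\operatorname{range}P_{t-1}$ and $\mathbb E\|\nabla F_t(W^{(t)})\|^2\le\epsilon^2$ for all $t\ge2$ satisfies*

$$
\mathrm{Fgt}_1\ge\psi\Big(\frac\pi{16}\,\beta\,\frac\Delta\epsilon\sqrt{\frac n\rho}\Big).
$$

**Remarks.** At stationarity level $\epsilon^2$, the bounds (1) allow forgetting of order $T\beta/\epsilon^2$. Corollary 1 lowers this to $T\beta/\epsilon$. Under Assumption 6 with $\beta^2<\rho$, Corollary 2 lowers it further to $\sqrt T\beta/\epsilon$.

The threshold can be read from (3). We have $\Lambda_n\sim\sqrt{n/(\rho-\beta^2)}$ if $\beta^2<\rho$, whereas $\Lambda_n=n/\sqrt\rho$ if $\beta^2\ge\rho$. Since $\psi$ is eventually linear, Proposition 2(a) separates the standard rule from the optimum by a factor of order $\sqrt T$ in the first case.

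Finally, $\psi(Cr)\le C^2\psi(r)$ for $C\ge1$. Hence, when $\beta^2\le\rho/2$ and $\delta=0$, Proposition 2(b) matches the forgetting in Corollary 2 up to a universal constant. This holds even against randomized methods that know all future tasks.

## 6 Conclusion

At the canonical step size, projected local SGD has worst-case forgetting of order $E^{1/4}$ in the number of rounds. Under uniform geometry, the minimax forgetting is exactly $\psi(\beta R\Lambda_{T-1})$, and its growth changes from $\sqrt T$ to $T$ at $\beta^2=\rho$.

The exact constants are established for noiseless problems, while our stochastic lower bounds lose constant factors. The $\sqrt T$ results need Assumption 6 and advance knowledge of the current task's basis. Our hard instances choose their projectors freely, so additional structure in bases extracted from activations could allow better bounds.

## Appendix A. Assumptions

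**Assumption 1 (Smoothness).** Every $\nabla F_{t,k}$ is $L$-Lipschitz.

**Assumption 2 (Sampling).** Given the past, the stochastic gradients at a local step are independent across clients and unbiased for $\nabla F_{t,k}$ at the local iterates.

**Assumption 3 (Moments).** At every visited iterate, the stochastic gradient of each task and client has second moment at most $G^2$ and variance at most $\sigma^2$.

**Assumption 4 (Adequacy).** The first inequality in (4) holds at $W^{(t,0)},\dots,W^{(t,E_t-1)}$, with $\rho_t\in(0,1]$.

**Assumption 5 (Interference).** The second inequality in (4) holds at the same points, with $\beta_{\tau,t}\in[0,1]$.

These are the assumptions of Cha et al., with independent sampling made explicit. The variance bound adds no restriction, because $\sigma=G$ is always valid. Without independence across clients, all our upper bounds hold with $\kappa=1$.

**Assumption 6 (Uniform geometry).** The projectors are fixed, and for every $t$ and every $W$,

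$$
\|P_{t-1}\nabla F_t(W)\|^2\ge\rho\|\nabla F_t(W)\|^2,\qquad
\|P_t\nabla F_t(W)\|\le\beta\|\nabla F_t(W)\|,\qquad
\|\nabla F_t(W)\|\le G.
$$

For example, let $F_t(W)=\ell_t(X_tW)$, with $\ell_t$ possibly nonconvex. The gradient lies in the row space of $X_t$, so the first two conditions follow from bounds on the angles between that space and the ranges of $P_{t-1}$ and $P_t$.

## Appendix B. Proofs of the Upper Bounds

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and $D_t=W^{(t)}-W^{(t-1)}$.

### B.1 Auxiliary lemmas

Fix a task and suppress its index. Put $\gamma=S\eta$ and $W_e=W^{(t,e)}$. By (2),

$$
W_e-W_{e-1}=-\gamma V_e-Z_e,
$$

where

$$
V_e=\frac1S\sum_{s,k}p_k\Pi\nabla F_k(W_k^{(e,s)}),\qquad
Z_e=\eta\sum_{s,k}p_k\Pi\big(g_k^{(e,s)}-\nabla F_k(W_k^{(e,s)})\big).
$$

Let $A_e=\Pi\nabla F(W_{e-1})$. For a random sequence $X$, define the norm $[X]=(E^{-1}\sum_e\mathbb E\|X_e\|^2)^{1/2}$.

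**Lemma 1 (Mean speed).** *Under Assumptions 1–3 and $L\gamma<1$, the $Z_e$ are martingale differences with $\mathbb E\|Z_e\|^2\le\gamma\eta\kappa\sigma^2$. Moreover, $[V-A]\le B$, $[V]\le\mu$ and $[A]\le\mu$.*

*Proof.* The summands of $Z_e$ are conditionally centered and orthogonal in $L^2$. Hence $\mathbb E\|Z_e\|^2\le\eta^2S\kappa\sigma^2$.

Minkowski's inequality gives $\|W_k^{(e,s)}-W_{e-1}\|_{L^2}\le s\eta G$. Therefore

$$
\|V_e-A_e\|_{L^2}\le\frac1S\sum_{s=0}^{S-1}Ls\eta G=B.
$$

Using $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$, we also have

$$
\frac L2\mathbb E\|W_e-W_{e-1}\|^2\le L\gamma^2\mathbb E\|V_e\|^2+L\gamma\eta\kappa\sigma^2. \tag{7}
$$

Since $V_e\in\operatorname{range}\Pi$ and $Z_e$ is centered given the earlier rounds, smoothness yields

$$
\mathbb EF(W_e)\le\mathbb EF(W_{e-1})-\gamma\mathbb E\langle A_e,V_e\rangle+L\gamma^2\mathbb E\|V_e\|^2+L\gamma\eta\kappa\sigma^2 .
$$

Write $\langle A_e,V_e\rangle=\|V_e\|^2-\langle V_e-A_e,V_e\rangle$. Sum over $e$, divide by $H=E\gamma$, and apply Cauchy–Schwarz:

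$$
(1-L\gamma)[V]^2-B[V]\le U^2,\qquad U^2:=\Delta/H+L\eta\kappa\sigma^2 .
$$

Solving this quadratic inequality gives $[V]\le(U+B)/(1-L\gamma)$. Finally, $[A]\le[V]+B\le\mu$. ∎

**Lemma 2 (From displacement to forgetting).** *Under Assumptions 1 and 6, let $d\in\operatorname{range}P_\tau$ and $\delta_0=F_\tau(W)-F_\tau^\star$. Then*

$$
F_\tau(W+d)-F_\tau(W)\le\min\big\{\beta G\|d\|,\ \psi(\beta\|d\|)+\beta\|d\|\sqrt{2L\delta_0}\big\}.
$$

*Proof.* A gradient step of size $1/L$ shows that

$$
\|\nabla F_\tau\|^2\le2L(F_\tau-F_\tau^\star). \tag{8}
$$

Let $f(s)=F_\tau(W+sd)-F_\tau^\star$. Since $d=P_\tau d$,

$$
f'(s)\le\beta\|d\|\min\{G,\sqrt{2Lf(s)}\}.
$$

This gives the first bound.

On $[0,\infty)$ we have $\psi'(\psi^{-1}(x))=\min\{G,\sqrt{2Lx}\}$. So for every $\iota>0$, the derivative of $\psi^{-1}(f(s)+\iota)$ is at most $\beta\|d\|$. Integrating and letting $\iota\to0$ gives $f(1)\le\psi(u+\beta\|d\|)$, where $u=\psi^{-1}(\delta_0)$.

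Subadditivity of $\psi'$ on $[0,\infty)$ gives $\psi(u+r)-\psi(u)\le\psi(r)+r\psi'(u)$. Since $\psi'(u)\le\sqrt{2L\delta_0}$, the second bound follows. ∎

**Lemma 3 (A descent direction in $\mathcal B_t$).** *Let $g$ be a unit vector with $\|P_{t-1}g\|^2\ge\rho$ and $\|P_tg\|\le\beta$. Then some $d\in\mathcal B_t$ has $\langle g,d\rangle\ge1$.*

*Proof.* Put $x=\|Q_tg\|$, $y=\|P_tg\|$ and $r=\sqrt{x^2+y^2}$. Then $r\ge\sqrt\rho$ and $y/r\le c$. We take

$$
d=q\,Q_tg/x+s\,P_tg/y,\qquad q,s\ge0,
$$

omitting any term whose coefficient is zero. Then $\langle g,d\rangle=qx+sy$. Let $j=T-t+1$. Each choice below satisfies $q^2+(s+\Lambda_{j-1})^2=\Lambda_j^2$, so $d\in\mathcal B_t$.

If $j>m$, take $q=(\rho-\beta^2)^{-1/2}$ and $s=0$. Since $x^2\ge\rho-\beta^2$, we get $qx\ge1$.

Now let $j\le m$. By (3) and the definition of $m$,

$$
\sqrt\rho\,(\Lambda_j-c\Lambda_{j-1})=1,\qquad
\sqrt\rho\,(c\Lambda_j-\Lambda_{j-1})=c^{j-1}+c^j-1>0. \tag{9}
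$$

If $y/r\ge\Lambda_{j-1}/\Lambda_j$, take $q=\Lambda_jx/r$ and $s=\Lambda_jy/r-\Lambda_{j-1}$. Then

$$
qx+sy=r\big(\Lambda_j-\Lambda_{j-1}y/r\big)\ge\sqrt\rho\,(\Lambda_j-c\Lambda_{j-1})=1.
$$

Otherwise take $q=(\Lambda_j^2-\Lambda_{j-1}^2)^{1/2}$ and $s=0$. In this case $x/r\ge q/\Lambda_j$, so both parts of (9) give

$$
qx\ge\sqrt\rho\,\big(\Lambda_j-\Lambda_{j-1}^2/\Lambda_j\big)\ge\sqrt\rho\,(\Lambda_j-c\Lambda_{j-1})=1. \qquad ∎
$$

### B.2 Proofs of Theorems 1 and 2 and Corollary 1

Theorem 1 follows from $[A]\le\mu_t$ and Assumption 4.

For Theorem 2, fix $\tau<t$ and a round $e$ of task $t$. Assumption 3 and Jensen's inequality give $\|\nabla F_\tau(W_{e-1})\|\le G$. Since $V_e\in\operatorname{range}P_{t-1}$, Assumption 5 gives

$$
|\langle\nabla F_\tau(W_{e-1}),V_e\rangle|\le\beta_{\tau,t}G\|V_e\|.
$$

The inner product with $Z_e$ has mean zero. By smoothness and (7),

$$
\mathbb E[F_\tau(W_e)-F_\tau(W_{e-1})]\le\gamma\beta_{\tau,t}G\,\mathbb E\|V_e\|+L\gamma^2\mathbb E\|V_e\|^2+L\gamma\eta_t\kappa\sigma^2 .
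$$

Sum over $e$ using Cauchy–Schwarz and $[V]\le\mu_t$, and then sum over $t$. This proves Theorem 2.

For the step size of Corollary 1,

$$
H=\sqrt E/L,\qquad L\gamma=E^{-1/2},\qquad L\eta\kappa\sigma^2=\nu^2E^{-1/2},\qquad 2B\le GE^{-1/2}.
$$

These give the bound on $\mu$. Each pair $\tau<t$ contributes at most $(\beta_{\tau,t}G\sqrt E\mu+\mu^2+\nu^2)/L$ in Theorem 2. Sum over the $T(T-1)/2$ pairs and divide by $T-1$. ∎

### B.3 Proof of the upper bound in Theorem 3

Let $n=T-1$, and take $h$ small enough that $\epsilon'=\epsilon-Lh\Lambda_n^2/2>0$.

**Step 1: one task.** Lemma 3 shows that the frontier rule is well defined. Every $d\in\mathcal B_t$ has $\|d\|\le\Lambda_n$, so each step lowers $F_t$ by at least $h\epsilon'$. The rule therefore stops after finitely many steps, say $N$.

If $N\ge1$, the gradient norm exceeds $\epsilon$ after $N-1$ steps. By (8), the remaining gap at that point exceeds $\epsilon^2/(2L)$. Hence

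$$
(N-1)h\epsilon'\le\Delta-\epsilon^2/(2L)=\epsilon R.
$$

In all cases $Nh\le R_h:=h+\epsilon R/\epsilon'$. Since $\mathcal B_t$ is convex and symmetric, $D_t\in R_h\mathcal B_t$.

**Step 2: backward induction.** We claim that $\|D_t+\dots+D_T\|\le R_h\Lambda_j$, where $j=T-t+1$. This is trivial for $j=0$. The sum $D_{t+1}+\dots+D_T$ lies in $\operatorname{range}P_t$, so the claim for $j-1$ gives

$$
\|D_t+\dots+D_T\|^2\le\|Q_tD_t\|^2+\big(\|P_tD_t\|+R_h\Lambda_{j-1}\big)^2\le R_h^2\Lambda_j^2 .
$$

**Step 3: forgetting.** Lemma 2 with $\delta_0=0$ gives $\mathrm{Fgt}_1\le\psi(\beta R_h\Lambda_n)$. As $h\to0$, we have $R_h\to R$. ∎

### B.4 Proofs of Theorem 4 and Corollary 2

For every fixed $e\le E$, Lemma 1 gives

$$
\|W_e-W_0\|_{L^2}\le\gamma\sum_{i\le e}\|V_i\|_{L^2}+\Big\|\sum_{i\le e}Z_i\Big\|_{L^2}\le H\mu+\omega .
$$

Thus $\|D_t\|_{L^2}\le H\mu+\omega$ for either choice of output.

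Let $Y=W^{(T)}-W^{(\tau)}$, and split it as

$$
Y=\sum_{t>\tau}Q_tD_t+\sum_{t>\tau}P_tD_t .
$$

The terms of the first sum are mutually orthogonal, so its $L^2$ norm is at most $\sqrt n(H\mu+\omega)$. For the confined rule the second sum vanishes.

For the standard rule, Assumption 6 gives $\|P_tA_e\|\le c\|A_e\|$, and hence $[P_tV]\le c\mu+B$. Repeating the first estimate after applying $P_t$ gives $\|P_tD_t\|_{L^2}\le cH\mu+HB+\omega$. So $\|Y\|_{L^2}\le\mathcal D$ for both rules.

Now apply Lemma 2 with $d=Y$ and take expectations. The function $x\mapsto\psi(\sqrt x)$ is increasing and concave, so $\mathbb E\psi(\beta\|Y\|)\le\psi(\beta\mathcal D)$. Cauchy–Schwarz bounds the other terms and proves (6).

For Corollary 2, write $C=C_\theta$. Since $L\gamma=LH/E$ and $H\le2\Delta/\bar\epsilon^2$, the condition on $E$ gives

$$
L\gamma\le\frac2C,\qquad L\eta\kappa\sigma^2\le\frac{2\bar\epsilon^2}C,\qquad 2B\le\frac{2\bar\epsilon}C .
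$$

Therefore

$$
\mu\le\bar\epsilon\,\frac{\sqrt{(1+\theta)^{-1}+2/C}+2/C}{1-2/C},
\qquad
\omega^2\le\frac{4\Delta}{CL}\le\frac{8\Delta^2}{C\bar\epsilon^2}.
$$

For $C$ large in terms of $\theta$, we get $\mu\le\bar\epsilon$ and $H\mu+\omega\le(1+2\theta)\Delta/\bar\epsilon$. This gives the stated $\mathcal D$.

Finally, Assumption 6 gives $\|Q_t\nabla F_t\|^2\ge(\rho-\beta^2)\|\nabla F_t\|^2$. The random output therefore satisfies $\mathbb E\|\nabla F_t(W^{(t)})\|^2\le[A]^2/(\rho-\beta^2)\le\epsilon^2$. ∎

## Appendix C. Proofs of the Lower Bounds

In every construction, all clients have the same losses.

### C.1 Proof of Proposition 1

**Part (a), Step 1: the instance.** Use coordinates $(x_2,\dots,x_T,y,z)$ and start at the origin. For $t\ge1$, let $P_t$ project onto the coordinates $x_{t+1},\dots,x_T$. Put

$$
\lambda^2=\frac\Delta{\rho H+1/(2L)},\qquad X=\sqrt\rho\,\lambda H,\qquad G'=\sqrt{G^2-\lambda^2}.
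$$

As $E\to\infty$, we have $\lambda\to0$, $G'\to G$ and $X\sim\sqrt{H\Delta}$.

Define a ramp $\phi$ by $\phi(0)=0$ and

$$
\phi'(x)=\max\Big\{0,\ \min\Big\{1,\frac{Lx}{2G},\frac{L(X-x)}{2G}\Big\}\Big\}.
$$

For large $E$, $\phi(X)=X-2G/L$. Let $F_t=N_t+O_t$, where $N_1=0$ and

$$
N_t=\psi_{L,\lambda}\big(\rho\lambda H+\lambda/L-\sqrt\rho\,x_t-\sqrt{1-\rho}\,y\big)\quad(t\ge2),
$$

$$
O_t=\psi_{L/(2T),\,G'}\Big(\beta\sum_{s>t}\phi(x_s)+\sqrt{1-\beta^2}\,z\Big).
$$

The gradient of the argument of $O_t$ has squared norm at most $T$ and is $L/(2G)$-Lipschitz. Hence $\nabla O_t$ has Lipschitz constant at most $T\cdot L/(2T)+G\cdot L/(2G)=L$. The function $N_t$ is $L$-smooth and uses different coordinates. So $F_t$ is $L$-smooth, with infimum zero.

**Step 2: the trajectory.** During task $t$ the argument of $O_t$ is zero, so $\nabla O_t=0$. Task 1 does not move the model.

For $t\ge2$, under either rule, each local step increases $x_t$ by $\eta\sqrt\rho\lambda$ and changes nothing else. Thus $x_t$ moves from $0$ to $X$, and the argument of $N_t$ stays at least $\lambda/L$. The initial gap is $\lambda^2(\rho H+1/(2L))=\Delta$. Throughout the task,

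$$
\|\nabla F_t\|^2=\lambda^2\sim\frac{L\Delta}{\rho\sqrt E},
$$

and Assumption 4 holds with equality.

**Step 3: the remaining assumptions.** At any visited point, at most one $\phi'(x_s)$ is nonzero. Every task therefore has squared gradient norm at most $\lambda^2+G'^2=G^2$.

Fix $\tau<t$ and a point visited during task $t$. Let $\chi$ be the derivative of the outer function of $O_\tau$ there. Then

$$
\|P_{t-1}\nabla F_\tau\|=\beta\chi\phi'(x_t),\qquad
\|\nabla F_\tau\|\ge\chi\sqrt{\beta^2\phi'(x_t)^2+1-\beta^2}\ge\chi\phi'(x_t).
$$

This is Assumption 5.

**Step 4: forgetting.** The term $N_\tau$ is constant after task $\tau$, while the argument of $O_\tau$ rises from $0$ to $\beta(T-\tau)\phi(X)$. Hence

$$
\mathrm{Fgt}_\tau\ge G'\beta(T-\tau)\Big(X-\frac{2G}L\Big)-\frac{TG^2}L
=(1-o(1))(T-\tau)\beta G\sqrt{\Delta/L}\,E^{1/4}.
$$

Averaging over $\tau$ proves (a).

**Part (b).** Work in $\mathbb R^d$ with $P_1=I$, start at the origin, and put $\alpha=\eta\sigma/K$. The first task has exact gradients and loss

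$$
F_1(x)=\frac{L\alpha^2}{\pi^2}\sum_{i=1}^d\big(1-\cos(\pi x_i/\alpha)\big).
$$

Let $F_2=0$, with stochastic gradients uniform on $\{\pm\sigma\mathbf e_i:i\le d\}$. All local and global iterates lie in $\alpha\mathbb Z^d$, where $\nabla F_1=0$. So Assumptions 1–5 hold with $\beta_{1,2}=0$.

As $d\to\infty$, the $ESK$ samples use distinct coordinates with probability tending to one. On that event,

$$
F_1(W^{(2)})=ESK\cdot\frac{2L\alpha^2}{\pi^2}=\frac{2\nu^2}{\pi^2L}.
$$

Since $F_1\ge0$ and $2/\pi^2>1/5$, the claim follows for large $d$. ∎

### C.2 Proof of the lower bound in Theorem 3

Work in $\mathbb R^{T+1}$ with $W^{(1)}=0$. Let $P_t$ project onto the span of $\mathbf e_{t+1},\dots,\mathbf e_{T+1}$. Put $n=T-1$ and $\operatorname{sgn}0=1$.

**Step 1: the old task.** The set

$$
\mathcal C=\big\{g:\ \|g\|\le G,\ \langle g,\mathbf e_1\rangle\ge\sqrt{1-\beta^2}\,\|g\|\big\}
$$

is compact and convex. Following the smoothing construction of Nesterov (2005), let

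$$
F_1(W)=\max_{g\in\mathcal C}\Big\{\langle g,W\rangle-\frac{\|g\|^2}{2L}\Big\}.
$$

Its gradient is the unique maximizer, which is the Euclidean projection of $LW$ onto $\mathcal C$. Thus $F_1$ is $L$-smooth and satisfies Assumption 6. Also $F_1\ge0=F_1(0)$.

Every model the learner can reach is orthogonal to $\mathbf e_1$. For such $W$,

$$
F_1(W)=\max_{0\le s\le G}\Big\{\beta s\|W\|-\frac{s^2}{2L}\Big\}=\psi(\beta\|W\|). \tag{10}
$$

It remains to force $\|W^{(T)}\|$ to be large.

**Step 2: the new tasks.** Fix a learner and a number $\lambda$ with $\epsilon<\lambda\le\min\{G,\sqrt{2L\Delta}\}$. The learner is deterministic and does not see future losses, so we may define $F_t$ in terms of $W^{(t-1)}$.

For a unit vector $u_t$ with $\|P_{t-1}u_t\|^2=\rho$ and $\|P_tu_t\|\le\beta$, let

$$
F_t(W)=\psi_{L,\lambda}\Big(\frac\Delta\lambda+\frac\lambda{2L}-\langle u_t,W-W^{(t-1)}\rangle\Big). \tag{11}
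$$

This loss is $L$-smooth, satisfies Assumption 6, and has gap exactly $\Delta$ at $W^{(t-1)}$. Its gradient norm is at most $\epsilon$ only where its argument is at most $\epsilon/L$. The learner must therefore achieve

$$
\langle u_t,D_t\rangle\ge R':=\frac\Delta\lambda+\frac\lambda{2L}-\frac\epsilon L. \tag{12}
$$

Note that $R'\to R$ as $\lambda\downarrow\epsilon$.

Put $\bar m=\min\{m,n\}$, $t_0=T-\bar m$, and

$$
v=\sqrt{1-c^2}\sum_{i=1}^{\bar m}c^{i-1}\mathbf e_{t_0+i}+c^{\bar m}\mathbf e_{T+1}.
$$

Then $\|v\|=1$ and $\|P_{t_0+i}v\|=c^i$ for $0\le i\le\bar m$. Write $X_t=|\langle v,W^{(t)}\rangle|$ and $x_t=\langle\mathbf e_t,W^{(t)}\rangle$. Coordinate $t$ is frozen after task $t$, so $x_t=\langle\mathbf e_t,W^{(T)}\rangle$.

**Step 3: the early tasks.** This step is present only if $n>m$. In that case $a:=\sqrt{\rho-\beta^2}>0$. For $2\le t\le t_0$, choose

$$
u_t=\sqrt{1-\rho}\,\mathbf e_1+a\operatorname{sgn}\langle\mathbf e_t,W^{(t-1)}\rangle\,\mathbf e_t+\beta\operatorname{sgn}\langle v,W^{(t-1)}\rangle\,v .
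$$

This vector meets the conditions of Step 2. By the choice of signs, (12) implies

$$
R'\le a|x_t|+\beta(X_t-X_{t-1}).
$$

Summing and using $X_1=0$ gives

$$
a\sum_{t=2}^{t_0}|x_t|+\beta X_{t_0}\ge(n-m)R'. \tag{13}
$$

**Step 4: the last $\bar m$ tasks.** Let $\varsigma=\operatorname{sgn}\langle v,W^{(t_0)}\rangle$. For $t_0<t\le T$, choose

$$
u_t=\sqrt{1-\rho}\,\mathbf e_1+\varsigma\sqrt\rho\,\frac{P_{t-1}v}{\|P_{t-1}v\|}.
$$

Here $\|P_tu_t\|=c\sqrt\rho\le\beta$, so the conditions of Step 2 hold again. Since $D_t=P_{t-1}D_t$, (12) gives $\varsigma\langle v,D_t\rangle\ge c^{t-1-t_0}R'/\sqrt\rho$. Summing gives

$$
X_T\ge X_{t_0}+\Lambda_{\bar m}R'. \tag{14}
$$

**Step 5: combining the two phases.** If $n\le m$, then (14) already gives $\|W^{(T)}\|\ge\Lambda_nR'$.

If $n>m$, the definition of $m$ gives

$$
a^2\Lambda_m=\sqrt\rho\,(1+c-c^m-c^{m+1})\ge c\sqrt\rho=\beta .
$$

The vectors $\mathbf e_2,\dots,\mathbf e_{t_0},v$ are orthonormal, and $\Lambda_n^2=(n-m)/a^2+\Lambda_m^2$. By Cauchy–Schwarz, (13) and (14),

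$$
\Lambda_n\|W^{(T)}\|\ge\frac1a\sum_{t=2}^{t_0}|x_t|+\Lambda_mX_T
\ge\Lambda_n^2R'+\Big(\Lambda_m-\frac\beta{a^2}\Big)X_{t_0}\ge\Lambda_n^2R'.
$$

In both cases, (10) gives $\mathrm{Fgt}_1\ge\psi(\beta R'\Lambda_n)$. Letting $\lambda\downarrow\epsilon$ completes the proof. ∎

### C.3 Proof of Proposition 2

Use the space, projectors and old task of Appendix C.2.

**Part (a).** Take the losses (11) with

$$
u_t=\sqrt{1-\rho}\,\mathbf e_1+\sqrt{\rho-\beta^2}\,\mathbf e_t+\beta\,\mathbf e_{T+1}.
$$

Under the standard rule, $D_t=\alpha_tP_{t-1}u_t$ for some scalar $\alpha_t$. By (12), $\alpha_t\ge R'/\rho$. The last coordinate of $W^{(T)}$ is therefore at least $n\beta R'/\rho$. Apply (10) and let $\lambda\downarrow\epsilon$.

**Part (b).** For $t\ge2$, let $u_t=\sqrt{1-\rho}\,\mathbf e_1+\sqrt\rho\,\mathbf e_t$ and

$$
F_t(W)=\frac\Delta2\Big(1+\sin\frac{4\epsilon\langle u_t,W\rangle}\Delta\Big).
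$$

Its gradient norm is at most $2\epsilon\le G$, and its smoothness constant is $8\epsilon^2/\Delta\le L$. Assumption 6 holds because $\|P_{t-1}u_t\|^2=\rho$ and $P_tu_t=0$.

Let $x_t=\langle\mathbf e_t,W^{(t)}\rangle$ as before. Since $|\cos\vartheta|\ge1-2|\vartheta|/\pi$ for all real $\vartheta$,

$$
\epsilon\ge\mathbb E\|\nabla F_t(W^{(t)})\|\ge2\epsilon\Big(1-\frac{8\epsilon\sqrt\rho}{\pi\Delta}\,\mathbb E|x_t|\Big).
$$

Thus $\mathbb E|x_t|\ge\pi\Delta/(16\epsilon\sqrt\rho)$. Each of these coordinates is frozen after its task, so

$$
\mathbb E\|W^{(T)}\|\ge\frac1{\sqrt n}\sum_{t=2}^T\mathbb E|x_t|\ge\frac{\pi\Delta}{16\epsilon}\sqrt{\frac n\rho}.
$$

The claim follows from (10) and Jensen's inequality, because $\psi$ is convex and nondecreasing. ∎
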